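# Optimal Rate Splitting and Order of Decoding for Max-Min Fairness in $K$-User Memoryless Interference Channels with Fixed Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a $K$-user memoryless interference channel in which every transmitter superimposes a private message on one common message, using a fixed input distribution. Each receiver may decode any subset of the interfering common messages, and treats the interfering private messages as noise. Two algorithms are given that find the rate splits and the decoding strategies which maximize the minimum total rate of the users. The first is for successive decoding and the second is for joint decoding. Both are exact, and both use a number of arithmetic operations and mutual-information evaluations that is polynomial in $K$. It is also shown that if the receivers may decode interfering private messages, then approximating the max-min rate within a factor $K^{1-\epsilon}$ is NP-hard for every $\epsilon\in(0,1)$.

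## I. INTRODUCTION

When several wireless links share a band, a receiver can often gain by decoding part of the interference. The price is paid by the interfering user, whose rate must then suit one more receiver. The standard way to balance the two effects is the rate splitting of Han and Kobayashi [1], [2], in which only a common part of each message is exposed to the other receivers. For two Gaussian users, this scheme is within one bit of capacity [3]. For $K$ users, one must also decide which common messages each receiver decodes, and in which order. The number of choices is exponential, and the resulting rate region is in general not convex.

Without rate splitting, max-min fairness is well understood. Maddah-Ali, Mahdavi-Doost, and Khandani [4] prove that a greedy order, computed separately at each receiver, maximizes the minimum rate under successive decoding. In [5], [6], such greedy methods are extended to successive group decoders, to unconstrained group decoders, and to weighted rates in Gaussian channels. In [7], the largest decodable set of users is found by submodular minimization. In [8], [9], it is shown that joint decoding of a suitable subset of users is optimal for point-to-point random codes.

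Less is known when the messages are split. In [10], [11], group decoding is applied to layered transmission. To our knowledge, the optimality guarantees of that approach concern the rates of the individual layers, regarded as virtual users. Rate splitting with non-unique decoding is studied for multi-cell systems in [12]. In designs that also optimize the transmit covariances, the decoded sets or orders are selected heuristically [13], [14] or enumerated [15]. We know of no earlier polynomial-time method that maximizes the minimum *total* rate over the splits and the decoded sets, even for fixed input distributions.

In this paper, we solve that problem. As in [4], the input distributions are fixed. Each user has one common and one private message. The results are as follows.

- Suppose that a private message is decoded only by its own receiver. For successive decoding, the optimal splits, decoded sets, and orders are found in $O(K^5)$ steps, where evaluating a mutual information counts as one step. If the common messages may be decoded in groups of size at most a constant $\mu$, with the private message decoded last, $O(K^{\mu+4})$ steps suffice (Theorem 1).
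- Under the same assumption, the optimum for joint decoding is found with $O(K^5)$ submodular minimizations (Theorem 2). In both cases we also obtain a membership test for the whole rate region, and a max-min solution that is Pareto optimal.
- If the receivers may decode interfering private messages, the max-min rate is NP-hard to approximate within $K^{1-\epsilon}$, while a factor $K$ can always be guaranteed (Theorem 3).

The problem of [4] is the case of Theorem 1 with $\mu=1$ and no private messages. The new difficulty is that the receivers can no longer be optimized separately. A receiver that cancels less interference supports a smaller private rate. Its user must then raise its common rate, which may force other receivers to cancel less. We show that this feedback is monotone and passes through only polynomially many configurations.

Several ingredients are borrowed. The inner loop of Algorithm I adapts the greedy rules of [4], [5]. Lemma 1 is an instance of Topkis's monotonicity theorem [16], and Lemma 3 adapts the descriptions of the decodable set in [7], [9]. Following a least fixed point by alternating linear moves with increases along cycles is an idea used for financial networks in [17]. There the linear pieces are listed in the input, whereas here they are implicit and exponentially many.

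## II. Problem Formulation

Let $E=\{1,\ldots,K\}$, and let the channel be $\Pr(y_1,\ldots,y_K|x_1,\ldots,x_K)$. User $k$ employs a superposition code generated from a fixed distribution $\Pr(u_k,x_k)$, independently of the other users. Its common message has rate $c_k$ and is carried by $u_k$. Its private message has rate $r_k-c_k$, where $0\le c_k\le r_k$. We call $c$ the *split* of the rate vector $r$.

Replacing $x_k$ by $(u_k,x_k)$, we assume that $u_k$ is a function of $x_k$. All mutual informations are assumed finite. We write $u_S=\{u_k,k\in S\}$, $c(S)=\sum_{k\in S}c_k$, and $a^+=\max(a,0)$. The indicator vector of $S$ is $\mathbf 1_S$, and vectors are compared componentwise. As in [4], the rate constraints are written as non-strict inequalities.

**Definition 1 (Successive decoding)** *Receiver $j$ selects a set $D^{(j)}\ni j$ and an ordered partition of it into groups of size at most $\mu$. It decodes the common messages group by group, and then its own private message. For each group $G$, with $P$ the union of the preceding groups, we require*

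$$c(T)\le I(u_T;y_j|u_{(P\cup G)\setminus T}),\quad\forall T\subseteq G. \tag{1}$$

*For the private message, we require*

$$r_j-c_j\le I(x_j;y_j|u_{D^{(j)}}). \tag{2}$$

*The region $\mathcal R_\mu$ consists of the vectors $r$ for which some split and some selections meet these conditions at all receivers.*

**Definition 2 (Joint decoding)** *Receiver $j$ selects a set $D^{(j)}\ni j$. For all $T\subseteq D^{(j)}\setminus\{j\}$, we require*

$$r_j-c_j+c(T)\le I(x_j,u_T;y_j|u_{D^{(j)}\setminus T}), \tag{3}$$

$$r_j+c(T)\le I(x_j,u_T;y_j|u_{D^{(j)}\setminus(T\cup\{j\})}). \tag{4}$$

*The region $\mathcal R_{\rm J}$ consists of the vectors $r$ for which some split and some selections meet these conditions at all receivers.*

For $K=2$ and $D^{(j)}=E$, conditions (3) and (4) are the Han–Kobayashi inequalities in the form given in [2]. If $u_k=x_k$ for all $k$, both definitions force $c=r$. Then $\mathcal R_1$ is the region of [4], and $\mathcal R_{\rm J}$ is the optimal region for point-to-point random codes [9].

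Each region is a finite union of polytopes. Each is also closed downward. Indeed, if $0\le r'\le r$, the split $c'_k=\min(c_k,r'_k)$ increases no common or private rate.

Let $b,w\ge0$ be vectors with $w\ne0$, and put $r(t)=b+tw$. For $\mathcal R=\mathcal R_\mu$ or $\mathcal R=\mathcal R_{\rm J}$, our objective is to find

$$t^*=\max\{t\ge0:\ r(t)\in\mathcal R\}, \tag{5}$$

together with a split and decoding strategies that attain it. We set $t^*=-\infty$ if $b\notin\mathcal R$. The max-min rate corresponds to $b=0$ and $w=\mathbf 1_E$. An arithmetic operation, a comparison, or an evaluation of a mutual information counts as one step.

## III. Preliminaries

For random variables $a,s,s',y$, we repeatedly use the standard inequality

$$I(a;y|s)\le I(a;y|s,s')\quad\text{if $a$ and $s'$ are independent given $s$.} \tag{6}$$

Let $z_k^0$ be a constant, $z_k^1=u_k$, and $z_k^2=x_k$. In this section we fix a receiver $j$, omit its index where possible, and put $N=E\setminus\{j\}$.

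**Definition 3** *For $\ell\in\{0,1,2\}$ and $S\subseteq N$, let*

$$f_\ell(S)=I(x_j,u_N;y_j)-I(z_j^{2-\ell},u_{N\setminus S};y_j),$$

$$F_\ell(S;c)=f_\ell(S)-c(S),\qquad \rho_\ell(c)=\min_{S\subseteq N}F_\ell(S;c).$$

*In addition, let*

$$\varphi_j(c)=\rho_1(c)-\rho_0(c),\qquad \psi_j(c)=\rho_2(c)-\rho_0(c).$$

For $k\in N\setminus S$, the chain rule gives

$$f_\ell(S\cup\{k\})-f_\ell(S)=I(u_k;y_j|z_j^{2-\ell},u_{N\setminus(S\cup\{k\})}).$$

By (6), this increment does not increase when $S$ or $\ell$ increases. Adding the elements of $T\setminus S$ one at a time, we obtain

$$f_\ell(S\cup T)-f_\ell(S)\le f_m(T)-f_m(S\cap T),\qquad m\le\ell. \tag{7}$$

In particular, each $F_\ell(\cdot\,;c)$ is submodular.

**Lemma 1** *The function $F_\ell(\cdot\,;c)$ has a largest minimizer, denoted by $S_\ell(c)$. If $m\le\ell$ and $c\le c'$, then $S_m(c)\subseteq S_\ell(c')$.*

*Proof:* Let $T$ minimize $F_m(\cdot\,;c)$ and let $S$ minimize $F_\ell(\cdot\,;c')$. By (7) and $c'(T\setminus S)\ge c(T\setminus S)$,

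$$F_\ell(S\cup T;c')-F_\ell(S;c')\le F_m(T;c)-F_m(S\cap T;c)\le0.$$

Hence $S\cup T$ also minimizes $F_\ell(\cdot\,;c')$. The case $m=\ell$, $c=c'$ gives the first claim. Taking $S=S_\ell(c')$ gives the second. ∎

A submodular function given by an evaluation oracle can be minimized in strongly polynomial time [18]. The largest minimizer consists of the elements $k$ for which the minimum is attained on a set containing $k$, so it can be found in strongly polynomial time as well. We call this computation a *minimization*.

**Lemma 2** *Let $d\ge0$ and $S^\circ=S_\ell(c)$. There is $\bar\lambda\in(0,\infty]$ such that $S_\ell(c+\lambda d)=S^\circ$ for $0\le\lambda<\bar\lambda$, and $S_\ell(c+\bar\lambda d)\supsetneq S^\circ$ if $\bar\lambda$ is finite. For finite $\lambda\in[0,\bar\lambda]$,*

$$\rho_\ell(c+\lambda d)=\rho_\ell(c)-\lambda d(S^\circ).$$

*The value $\bar\lambda$ can be computed with at most $K$ minimizations.*

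*Proof:* By Lemma 1, $S_\ell(c+\lambda d)\supseteq S^\circ$. Every set $S\supsetneq S^\circ$ has $F_\ell(S;c)>\rho_\ell(c)$. If $d(S\setminus S^\circ)=0$, such a set never ties with $S^\circ$. Otherwise, it ties with $S^\circ$ at

$$\lambda(S)=\frac{F_\ell(S;c)-\rho_\ell(c)}{d(S\setminus S^\circ)}>0.$$

The claims hold with $\bar\lambda$ equal to the least of these ratios, or $\bar\lambda=\infty$ if $d(N\setminus S^\circ)=0$.

The least ratio is found by Dinkelbach's iteration [19]. Start with $S=N$. Put $\lambda=\lambda(S)$ and compute $S'=S_\ell(c+\lambda d)$. If $S^\circ$ is a minimizer at $c+\lambda d$, then $\lambda=\bar\lambda$. Otherwise $\lambda(S')<\lambda$, and we repeat with $S'$ in place of $S$. Since $\lambda$ decreases, Lemma 1 gives $S'\subseteq S$. Whenever we repeat, the inclusion is strict, because $S$ only ties with $S^\circ$ at $\lambda(S)$. Hence there are at most $K$ rounds. ∎

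The next lemma eliminates the decoded set from Definition 2.

**Lemma 3** *Conditions (3) and (4) hold at receiver $j$ for some $D^{(j)}$ if and only if*

$$r_j-c_j\le\varphi_j(c),\qquad r_j\le\psi_j(c). \tag{8}$$

*In that case they hold for $D^{(j)}=E\setminus S_0(c)$. The functions $\varphi_j$ and $\psi_j$ are nonnegative and nonincreasing.*

*Proof:* Put $Z=E\setminus D^{(j)}$. By the chain rule, the right-hand sides of (3) and (4) equal $f_\ell(Z\cup T)-f_0(Z)$ with $\ell=1$ and $\ell=2$, respectively. The conditions therefore read $r_j-c_j\le h_1(Z;c)$ and $r_j\le h_2(Z;c)$, where

$$h_\ell(Z;c)=\min_{T\subseteq N\setminus Z}\big[f_\ell(Z\cup T)-f_0(Z)-c(T)\big]=\min_{Z\subseteq S\subseteq N}F_\ell(S;c)-F_0(Z;c).$$

For any $Z$, applying (7) with $S=S_\ell(c)$ gives

$$h_\ell(Z;c)\le F_\ell(S\cup Z;c)-F_0(Z;c)\le F_\ell(S;c)-F_0(S\cap Z;c)\le\rho_\ell(c)-\rho_0(c).$$

For $Z=S_0(c)$ we have $F_0(Z;c)=\rho_0(c)$, so $h_\ell(Z;c)\ge\rho_\ell(c)-\rho_0(c)$. Thus

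$$\rho_\ell(c)-\rho_0(c)=\max_Z h_\ell(Z;c),$$

and the same set $Z=S_0(c)$ attains the maximum for $\ell=1$ and $\ell=2$. This proves the first two claims. Each $h_\ell(Z;c)$ is nonincreasing in $c$, and hence so is the maximum. Nonnegativity follows from $f_\ell\ge f_0$. ∎

## IV. Algorithms

### A. Successive Decoding

The first algorithm maintains, for each receiver, a set that contains everything this receiver can decode in a solution better than the best one found so far. These sets bound the private rates from above, and therefore the common rates from below. A greedy pass then identifies a set that must shrink.

**Algorithm I**

1) Set $D^{(j)}=E$ for all $j$, and $\hat t=-\infty$.

2) For all $k$, set $\beta_k=I(x_k;y_k|u_{D^{(k)}})$ and $c_k^t=(r_k(t)-\beta_k)^+$. Let $\theta_j(G|P)$ be the supremum of the $t\ge0$ for which $c^t$ satisfies (1), or $-\infty$ if there is none.

3) For each receiver $j$, start from $P=\emptyset$. Until $P=D^{(j)}$, select as the next group a nonempty $G\subseteq D^{(j)}\setminus P$ with $|G|\le\mu$ that maximizes $\theta_j(G|P)$, and set $P\leftarrow P\cup G$.

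4) Let $\tau$ be the smallest of the values $\theta_j(G|P)$ selected in Step 3, over all receivers. Let it occur at receiver $j^*$, with $P=P^*$. If $\tau>\hat t$, set $\hat t=\tau$ and store the current orders and the split $c^\tau$.

5) If $j^*\notin P^*$, stop. Otherwise, set $D^{(j^*)}\leftarrow P^*$ and go to Step 2.

For $\mu=1$, $b=0$, and $w=\mathbf 1_E$, Step 3 selects the user $k$ that maximizes

$$\beta_k+I(u_k;y_j|u_P).$$

This is the rule of [4] with an offset $\beta_k$, the private rate still available to user $k$.

**Theorem 1** *For every channel and fixed input distributions, Algorithm I stops with $\hat t=t^*$ for the region $\mathcal R_\mu$. If $t^*\ge0$, the stored split and orders achieve $r(t^*)$. For fixed $\mu$, the algorithm takes $O(K^{\mu+4})$ steps.*

*Proof:* Throughout the algorithm, $j\in D^{(j)}$. Every pass except the last removes an element from some $D^{(j)}$, so there are at most $K(K-1)+1$ passes. A pass evaluates $O(K^{\mu+2})$ values $\theta_j(G|P)$. Each is determined by a number of linear inequalities in $t$ that depends only on $\mu$. This gives the step count.

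Some $w_k$ is positive, and user $k$ belongs to a group at receiver $k$. Hence $\tau<\infty$. Suppose $\tau\ge0$. Since $c^t$ is continuous and nondecreasing in $t$, the split $c^\tau$ satisfies (1) for all selected groups. Also, $0\le c^\tau\le r(\tau)$ and $r_k(\tau)-c_k^\tau\le\beta_k$, which is (2). Every stored solution is therefore achievable.

Now assume that $r(t')$ is achievable for some $t'\ge0$ larger than the final $\hat t$, with split $c'$ and decoded sets $D'^{(k)}$. We show by induction that $D'^{(k)}\subseteq D^{(k)}$ for all $k$ in every pass. This is clear in the first pass.

Suppose it holds in some pass. Both sets contain $k$, so (2) and (6) give $r_k(t')-c'_k\le\beta_k$. Hence $c'\ge c^{t'}$. We claim that

$$D'^{(j^*)}\subseteq P^*. \tag{9}$$

If not, let $G'$ be the first group in the competing order at receiver $j^*$ that is not contained in $P^*$. Let $P'\subseteq P^*$ be the union of the groups before it. Then $G=G'\setminus P^*$ is a nonempty subset of $D^{(j^*)}\setminus P^*$ of size at most $\mu$, and $P'\cup G'\subseteq P^*\cup G$. For every $T\subseteq G$, (1) and (6) give

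$$c^{t'}(T)\le c'(T)\le I(u_T;y_{j^*}|u_{(P'\cup G')\setminus T})\le I(u_T;y_{j^*}|u_{(P^*\cup G)\setminus T}).$$

Thus $\theta_{j^*}(G|P^*)\ge t'>\tau$, which contradicts the greedy choice in Step 3. This proves (9) and continues the induction.

In the last pass, (9) gives $j^*\in D'^{(j^*)}\subseteq P^*$, contrary to the stopping rule. Hence no such $t'$ exists. ∎

### B. Joint Decoding

With joint decoding, the available private rate depends on the values of the common rates, and not only on which messages are decoded. Define

$$\Phi_j(t,c)=\big(r_j(t)-\varphi_j(c)\big)^+.$$

By Lemma 3, $\Phi$ is nondecreasing in $(t,c)$, and $\Phi(t,c)\le r(t)$. Call a pair $(t,c)$ with $t\ge0$ *feasible* if

$$\Phi(t,c)\le c\le r(t)\le\psi(c). \tag{10}$$

By the same lemma, $r(t)\in\mathcal R_{\rm J}$ if and only if some $(t,c)$ is feasible.

The second algorithm increases $t$ and $c$ along a piecewise linear path, raising a common rate only when every better solution must raise it. We write $S^{(j)}_\ell$ for the set $S_\ell(c)$ of receiver $j$. By Lemma 1, $S_0^{(j)}\subseteq S_1^{(j)}\subseteq S_2^{(j)}$.

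**Algorithm II**

1) Set $t=0$, $c=0$, and $\hat t=-\infty$. If $b\le\psi(0)$ fails, stop.

2) Compute the sets $S_\ell^{(j)}$, the *deficit* $\Delta=\Phi(t,c)-c$, and the set $A=\{j:r_j(t)\ge\varphi_j(c)\}$. Let $w_A$ equal $w$ on $A$ and zero elsewhere. Set $M_{jk}=1$ if $j\in A$ and $k\in S_1^{(j)}\setminus S_0^{(j)}$, and $M_{jk}=0$ otherwise.

3) If $\Delta=0$, store $(t,c)$, set $\hat t=t$, and set $v=w_A$. Otherwise, let $v$ be the indicator vector of $\{j:\Delta_j>0\}$.

4) Form the directed graph with an arc $k\to j$ whenever $M_{jk}=1$. Let $Q$ be the set of vertices reachable from the support of $v$, including that support. Choose a direction $(\delta,d)$ as follows.
   - *Cycle move:* if $Q$ contains a directed cycle $C$, set $\delta=0$ and $d=\mathbf 1_C$.
   - *Repair move:* if $Q$ contains no cycle and $\Delta\ne0$, set $\delta=0$ and $d=\sum_{n=0}^{K-1}M^nv$.
   - *Forward move:* if $Q$ contains no cycle and $\Delta=0$, set $\delta=1$ and $d=\sum_{n=0}^{K-1}M^nv$.

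5) If some $j$ has $r_j(t)=\psi_j(c)$ and $\delta w_j+d(S_2^{(j)}\setminus S_0^{(j)})>0$, stop.

6) Move along $(t+\lambda\delta,c+\lambda d)$ to the first $\lambda=\lambda^*>0$ at which one of the following events occurs, and go to Step 2.
   - (a) Some set $S_\ell^{(j)}$ grows.
   - (b) The set $A$ grows.
   - (c) A strict inequality $r_j(t)<\psi_j(c)$ becomes an equality.
   - (d) In a repair move, a positive deficit becomes zero.

**Theorem 2** *For every channel and fixed input distributions, Algorithm II stops with $\hat t=t^*$ for the region $\mathcal R_{\rm J}$. If $t^*\ge0$, the last stored split $c$ and the sets $D^{(j)}=E\setminus S_0^{(j)}(c)$ achieve $r(t^*)$. The algorithm makes $O(K^3)$ moves, uses $O(K^5)$ minimizations, and runs in strongly polynomial time, given the mutual informations by an oracle.*

*Proof:* The proof has three parts.

**Part 1.** *The stored pairs are feasible.* We show that along the whole path

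$$0\le c\le\Phi(t,c),\qquad r(t)\le\psi(c). \tag{11}$$

This holds if Step 1 is passed. Consider a move. Since $d\ge0$, Lemma 2 shows that $\lambda^*>0$, and that for $0\le\lambda\le\lambda^*$,

$$\varphi_j(c+\lambda d)=\varphi_j(c)-\lambda d(S_1^{(j)}\setminus S_0^{(j)}), \tag{12}$$

$$\psi_j(c+\lambda d)=\psi_j(c)-\lambda d(S_2^{(j)}\setminus S_0^{(j)}). \tag{13}$$

By (13), Step 5, and event (c), the inequality $r(t)\le\psi(c)$ is preserved. By (12) and event (b),

$$\Phi(t+\lambda\delta,c+\lambda d)=\Phi(t,c)+\lambda(\delta w_A+Md).$$

The deficit therefore changes at the rate $\delta w_A+Md-d$. Note that if $Q$ contains no cycle, then $M^Kv=0$, and so $d=v+Md$.

*Case 1. Cycle move:* Every vertex of $C$ has an incoming arc from $C$, so $M\mathbf 1_C\ge\mathbf 1_C$. No deficit decreases.

*Case 2. Repair move:* The rate is $-v$. Zero deficits remain zero, and event (d) keeps the others nonnegative.

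*Case 3. Forward move:* The rate is $w_A-v=0$, so the deficit remains zero.

This proves (11). A stored pair also has $c=\Phi(t,c)\le r(t)$, so it satisfies (10). Lemma 3 supplies its decoded sets.

**Part 2.** *The algorithm stops after $O(K^3)$ moves.* By (11), $c\le r(t)\le\psi(0)$ along the path. Every direction has $d\ne0$ or $\delta w\ne0$, so $\lambda^*$ is finite.

Since $t$ and $c$ never decrease, Lemma 1 shows that the $3K$ sets $S_\ell^{(j)}$ only grow. Hence event (a) occurs at most $3K(K-1)$ times. By monotonicity and (11), the sets $A$ and $\{j:r_j(t)=\psi_j(c)\}$ also only grow. Events (b) and (c) thus occur at most $K$ times each. A move that ends with event (d) reduces the support of $\Delta$, so at most $K$ such moves are consecutive. This gives $O(K^3)$ moves.

In each move, Lemma 2 locates the first event (a) with $O(K^2)$ minimizations. The other events are found from the linear formulas in Part 1. The total is $O(K^5)$ minimizations.

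For rational data, the intermediate numbers have polynomial length. To see this, scale $w$ to be integral. All directions are then integer vectors of polynomial length. Each move multiplies a common denominator of $t$, $c$, and the data used so far by an integer of polynomial length, while $t$ and $c$ remain bounded as above.

**Part 3.** *No better solution exists.* If the algorithm stops in Step 1, no feasible pair exists, since (10) implies $b\le\psi(0)$. Otherwise, assume that $(t',c')$ is feasible and that $t'$ exceeds the final $\hat t$.

The value of $t$ changes only in forward moves, and the endpoint of a forward move is stored. Hence $t'\ge t$ along the whole path. Moreover, $t'>t$ throughout every iteration that begins with $\Delta=0$.

Write $(t_\lambda,c^\lambda)=(t+\lambda\delta,c+\lambda d)$. We claim that for $0\le\lambda<\lambda^*$ in any move, and for $\lambda=0$ in the final iteration,

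$$c'\ge c^\lambda\quad\Longrightarrow\quad c'_j>c_j^\lambda\ \text{ for all } j\in Q. \tag{14}$$

At such a point, the sets $S_\ell^{(j)}$ and $A$ are those computed in Step 2. First let $j$ be in the support of $v$. If the iteration began with $\Delta\ne0$, the deficit of $j$ is still positive by Cases 1 and 2. Therefore

$$c'_j\ge\Phi_j(t',c')\ge\Phi_j(t_\lambda,c^\lambda)>c_j^\lambda.$$

If it began with $\Delta=0$, then $j\in A$, $w_j>0$, and $t'>t_\lambda$. Therefore

$$c'_j\ge r_j(t')-\varphi_j(c')>r_j(t_\lambda)-\varphi_j(c^\lambda)=\Phi_j(t_\lambda,c^\lambda)\ge c_j^\lambda.$$

Next, let $k\to j$ be an arc with $c'_k>c_k^\lambda$. For small $\varepsilon>0$ we have $c'\ge c^\lambda+\varepsilon\mathbf 1_{\{k\}}$. Since $k\in S_1^{(j)}\setminus S_0^{(j)}$, Lemma 2 gives

$$\varphi_j(c^\lambda+\varepsilon\mathbf 1_{\{k\}})=\varphi_j(c^\lambda)-\varepsilon.$$

Since $j\in A$, it follows that $c'_j\ge\Phi_j(t_\lambda,c^\lambda)+\varepsilon>c_j^\lambda$. Strict inequality thus propagates along arcs, which proves (14).

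Initially $c'\ge c=0$. Suppose that $c'\ge c$ at the start of a move, and take the largest $\lambda\in[0,\lambda^*]$ with $c'\ge c^\lambda$. The support of $d$ lies in $Q$. If $\lambda<\lambda^*$, then (14) would allow a larger $\lambda$. Hence $\lambda=\lambda^*$, and $c'\ge c$ holds along the whole path.

In the final iteration, (14) gives $c'\ge c+\varepsilon d$ for small $\varepsilon>0$. Also $t'\ge t+\varepsilon\delta$, because $\delta=1$ only if $\Delta=0$. For the receiver $j$ that triggers Step 5, monotonicity and Lemma 2 give

$$r_j(t')-\psi_j(c')\ge r_j(t+\varepsilon\delta)-\psi_j(c+\varepsilon d)=\varepsilon\big[\delta w_j+d(S_2^{(j)}\setminus S_0^{(j)})\big]>0.$$

This contradicts the feasibility of $(t',c')$. ∎

**Corollary 1** *Let $\mathcal R$ be $\mathcal R_{\rm J}$, or $\mathcal R_\mu$ with $\mu$ fixed. In a number of steps polynomial in $K$, one can (i) decide whether a given vector belongs to $\mathcal R$, and (ii) find a Pareto-optimal vector of $\mathcal R$ that maximizes the minimum rate.*

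*Proof:* For (i), take the given vector as $b$ and test whether $t^*\ge0$. For (ii), solve (5) with $b=0$ and $w=\mathbf 1_E$. Then, for $k=1,\ldots,K$, solve (5) with $b$ equal to the current vector and $w=\mathbf 1_{\{k\}}$, and replace the current vector by $r(t^*)$. Suppose that a vector of $\mathcal R$ dominates the result, strictly in coordinate $k$. Since $\mathcal R$ is closed downward, the $k$th run could then have gone further, a contradiction. ∎

The gain from splitting can be large for the same channel inputs. Let $K\ge3$, and let each $x_k$ be uniform on $\mathbb F_2^{K-1}$. Let $y_j$ be $x_j$ plus the vector formed by the first bits of the other $K-1$ inputs.

Without splitting, $I(x_k;y_j)=0$ for all $k$ and $j$, so the max-min rate of [4] is zero. For joint decoding without splitting, $f_0(S)=|S|$ and $f_2(S)=K-1$. Then (8) becomes $t\le(K-1)(1-t)^+$, and the max-min rate is $1-1/K$. If instead $u_k$ is the first bit of $x_k$, the split $c=0$ with $D^{(j)}=E$ already gives every user rate $K-2$ in $\mathcal R_1$.

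### C. Special Case: Gaussian Interference Channels

Consider a scalar complex Gaussian channel with power gains $g_{j,k}$ and noise variances $\sigma_j^2>0$. User $k$ sends the sum of independent Gaussian common and private signals, with fixed powers $p_k^{\rm c}$ and $p_k^{\rm p}$. At receiver $j$, put $a_k=g_{j,k}p_k^{\rm c}$. Then

$$f_\ell(S)=\log_2\left(1+\frac{\kappa_\ell+a(S)}{\sigma_j^2+\sum_{k\ne j}g_{j,k}p_k^{\rm p}}\right),$$

where $\kappa_0=0$, $\kappa_1=g_{j,j}p_j^{\rm p}$, and $\kappa_2=g_{j,j}(p_j^{\rm p}+p_j^{\rm c})$.

In this case each minimization reduces to sorting. The function $f_\ell$ is concave in $a(S)$. Let $\gamma>0$ be its slope at $a(S^\circ)$, where $S^\circ=S_\ell(c)$. The tangent bound gives

$$0\le F_\ell(S;c)-F_\ell(S^\circ;c)\le\sum_{k\in S}(\gamma a_k-c_k)-\sum_{k\in S^\circ}(\gamma a_k-c_k).$$

Hence $S^\circ$ minimizes $\sum_{k\in S}(\gamma a_k-c_k)$, and every minimizer of this sum minimizes $F_\ell$. Consequently,

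$$S_\ell(c)=\{k\ne j:\ c_k\ge\gamma\, g_{j,k}p_k^{\rm c}\}.$$

It suffices to sort the ratios $c_k/(g_{j,k}p_k^{\rm c})$, taken as infinite when the denominator is zero, and to compare at most $K$ threshold sets. In particular, there is an optimal joint decoder that decodes the interfering common messages with the smallest rate per unit of received power.

## V. Decoding the Private Messages of Other Users

Both algorithms rely on the fact that a larger common rate never helps another receiver. This fails if a receiver may decode both layers of an interferer. We show that the problem then becomes intractable.

Let $s_k^0=0$, $s_k^1=c_k$, and $s_k^2=r_k$. For $\alpha\in\{0,1,2\}^K$, write $z^\alpha=(z_1^{\alpha_1},\ldots,z_K^{\alpha_K})$.

**Definition 4 (Unrestricted decoding)** *Receiver $j$ selects $\alpha\in\{0,1,2\}^K$ with $\alpha_j=2$, where $\alpha_k$ is the number of layers of user $k$ that it decodes. For joint decoding, we require*

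$$\sum_k\big(s_k^{\alpha_k}-s_k^{\eta_k}\big)\le I(z^\alpha;y_j|z^\eta)\quad\text{for all }\eta\in\{0,1,2\}^K\text{ with }\eta\le\alpha,\ \eta_j<2. \tag{15}$$

*For successive decoding, the layers are decoded one at a time, each common layer before its private layer. The rate of each layer is at most its mutual information with $y_j$ given the earlier layers.*

If $\alpha_k\le1$ for all $k\ne j$, then (15) is exactly (3) and (4).

The successive conditions imply (15). Indeed, consider the layers that are in $\alpha$ but not in $\eta$. By (6), adding $z^\eta$ to the conditioning in their constraints does not decrease the bounds. The enlarged bounds sum to $I(z^\alpha;y_j|z^\eta)$ by the chain rule.

**Theorem 3** *Fix $\epsilon\in(0,1)$. Under unrestricted decoding, successive or joint, it is NP-hard to approximate the max-min rate within a factor $K^{1-\epsilon}$. This holds for linear deterministic channels over prime fields, specified by their matrices, with uniform inputs. For joint decoding, a factor $K$ can be guaranteed on every channel in polynomially many steps.*

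*Proof:* We reduce from 3SAT with three distinct variables in each clause, which is NP-complete [20]. Let the formula have $n$ variables and $m$ clauses. Put $L=(4(n+m))^{\lceil1/\epsilon\rceil}$, and choose a prime $q$ with $2L\le q\le4L$. Choose Vandermonde vectors $\xi_1,\ldots,\xi_{2L}\in\mathbb F_q^L$, so that any $L$ of them are linearly independent. Rates are measured in units of $\log q$.

For each variable $\nu$ there are $2L$ users $(\nu,i)$. Such a user $k$ has a uniform input $x_k=(u_k,\bar u_k)\in\mathbb F_q^L\times\mathbb F_q^L$, and its receiver observes $y_k=x_k$. We denote the first coordinates of the two parts by $u_k[1]$ and $\bar u_k[1]$.

For each clause $C$ there is one user. Its variable $u_C$ is constant, and its input consists of three independent uniform blocks $x_{C,\nu}\in\mathbb F_q^L$, one for each variable $\nu$ of $C$. For each such $\nu$, its receiver observes

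$$y_{C,\nu}=\begin{cases}x_{C,\nu}+\sum_{i}u_{(\nu,i)}[1]\,\xi_i,&\text{if $\nu$ is unnegated in $C$,}\\[2pt] x_{C,\nu}+\sum_{i}\bar u_{(\nu,i)}[1]\,\xi_i,&\text{if $\nu$ is negated in $C$.}\end{cases}$$

It also observes $o_C$, the list of all $u_{(\nu,i)}$ with $\nu$ negated in $C$.

There are $K=2Ln+m$ users. The construction takes polynomial time, and every mutual information is a difference of matrix ranks.

**Case 1.** *The formula is satisfiable.* Fix a satisfying assignment. Give every user rate $L$. Set $c_k=L$ for the users of false variables, and $c_k=0$ for all other users. The variable receivers can decode their two layers successively.

The receiver of $C$ selects a true literal, with variable $\nu$. If the literal is unnegated, it decodes the common layers of the users $(\nu,i)$, which have rate zero. If the literal is negated, it decodes their common layers from $o_C$, and then their private layers, which have rate zero. In both cases the interference in $y_{C,\nu}$ is known, and this block supports rate $L$ for user $C$. Hence the max-min rate is at least $L$ with successive decoding.

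**Case 2.** *The formula is not satisfiable.* Assume that joint decoding gives every user a rate of at least $2$. Declare $\nu$ false if at least $L$ of its users have $c_k\ge1$, and true otherwise. A true variable then has at least $L$ users with $r_k-c_k\ge1$.

Some clause $C$ is violated by this assignment. For each unnegated variable of $C$, select $L$ of its users with $c_k\ge1$. For each negated variable, select $L$ of its users with $r_k-c_k\ge1$. Let $B$ be the set of these $3L$ users.

Let $\alpha$ be the vector used at the receiver of $C$. Define $\eta$ as follows:

- $\eta_C=0$;
- $\eta_k=0$ for the selected users of unnegated variables;
- $\eta_k=\min(\alpha_k,1)$ for the selected users of negated variables;
- $\eta_k=\alpha_k$ for all other users.

Put $B'=\{k\in B:\eta_k<\alpha_k\}$. The left-hand side of (15) is at least $r_C+|B'|$.

Let $y'\in\mathbb F_q^{3L}$ consist of the three blocks $y_{C,\nu}$. A component of $o_C$ is revealed by $z^\eta$ exactly when it is revealed by $z^\alpha$, so $H(o_C|z^\eta)=H(o_C|z^\alpha)$. The right-hand side of (15) therefore equals

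$$H(y'|o_C,z^\eta)-H(y'|o_C,z^\alpha).$$

The first term is at most $3L$. For the second, consider the symbols $u_k[1]$ or $\bar u_k[1]$ through which the users $k\in B\setminus B'$ enter $y'$. None of them appears in $(o_C,z^\alpha)$. Given all other input coordinates, they are independent and uniform, and $y'$ is an injective affine function of them by the choice of the $\xi_i$. The second term is thus at least $3L-|B'|$.

Now (15) gives $r_C+|B'|\le|B'|$, contrary to $r_C\ge2$. Hence the max-min rate is less than $2$, even with joint decoding.

Since $K^{1-\epsilon}\le2(n+m)L^{1-\epsilon}\le L/2$, an approximation within $K^{1-\epsilon}$ distinguishes the two cases. This proves the hardness.

For the last claim, let $\Gamma=\min_jI(x_j;y_j|x_{E\setminus\{j\}})$. In (15), take $\eta$ equal to $\alpha$ except for $\eta_j=0$. Together with (6), this shows that the max-min rate is at most $\Gamma$.

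We show that $r_k=c_k=\Gamma/K$ is achievable. At receiver $j$, let $f(S)=I(x_S;y_j|x_{E\setminus S})$, which is nondecreasing and submodular. Let $Z$ minimize $f(S)-|S|\Gamma/K$ over $S\subseteq E\setminus\{j\}$. Take $\alpha_k=0$ on $Z$ and $\alpha_k=2$ elsewhere. Given $\eta$, put $T=\{k\notin Z:\eta_k=0\}$. The left-hand side of (15) is $|T|\Gamma/K$, and the right-hand side is at least $f(Z\cup T)-f(Z)$.

If $j\notin T$, the required inequality follows from the minimality of $Z$. If $j\in T$, it follows from $f(Z\cup T)\ge\Gamma$, $f(Z)\le|Z|\Gamma/K$, and $|Z|+|T|\le K$. ∎

## References

[1] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] H.-F. Chong, M. Motani, H. K. Garg, and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

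[4] M. A. Maddah-Ali, H. Mahdavi-Doost, and A. K. Khandani, "Optimal order of decoding for max-min fairness in $K$-user memoryless interference channels," arXiv:cs/0701118, 2007.

[5] N. Prasad and X. Wang, "Outage minimization and rate allocation for the multiuser Gaussian interference channels with successive group decoding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] A. Tajer, N. Prasad, and X. Wang, "Beamforming and rate allocation in MISO cognitive radio networks," arXiv:0908.1077, 2009.

[7] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," arXiv:0711.3176, 2007.

[8] F. Baccelli, A. El Gamal, and D. Tse, "Interference networks with point-to-point codes," arXiv:1102.2868, 2011.

[9] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596, 2012.

[10] A. Tajer, H. V. Poor, and X. Wang, "Partial group decoding for interference channels," in *Proc. IEEE ISIT*, 2011.

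[11] C. Gong, A. Tajer, and X. Wang, "Interference channel with constrained partial group decoding," *IEEE Trans. Commun.*, vol. 59, 2011.

[12] M. Shahrbaf Motlagh, S. Majhi, P. Mitran, and H. Ochiai, "On rate-splitting with non-unique decoding in multi-cell massive MIMO systems," arXiv:2208.03532, 2022.

[13] A. A. Ahmad, H. Dahrouj, A. Chaaban, A. Sezgin, and M.-S. Alouini, "Interference mitigation via rate-splitting and common message decoding in cloud radio access networks," arXiv:1903.00752, 2019.

[14] A. A. Ahmad, Y. Mao, A. Sezgin, and B. Clerckx, "Rate splitting multiple access in C-RAN: A scalable and robust design," arXiv:2011.00076, 2020.

[15] J. M. Cioffi, "The Gaussian multiuser channel capacity region," arXiv:2609.17212, 2026.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[17] L. Besting, M. Hoefer, and L. Huth, "Computing Tarski fixed points in financial networks," arXiv:2602.16387, 2026.

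[18] S. Iwata, L. Fleischer, and S. Fujishige, "A combinatorial strongly polynomial algorithm for minimizing submodular functions," *J. ACM*, vol. 48, 2001.

[19] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, 1967.

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
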